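# FedBoost Revisited: A Short Convergence Proof by Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

FEDBOOST (Hamer et al., 2020) trains an ensemble while sending clients only a random subset of its base predictors. This sampling biases the gradients, and the main theorem of that work bounds the resulting excess loss. We give a short, self-contained proof that never estimates the bias vector: the cost of sampling follows from Jensen's inequality for one scalar function. The published statement is false as printed, and we show by examples that the corrections we make are needed. Our proof gives the guarantee that the original argument supports, for every norm, step size and choice of sampling probabilities. For independent weighted sampling, it also gives the published communication term with its exact constant, which the original argument does not justify.

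## 1. Introduction

In federated learning, a server fits a model to data held by its clients (McMahan et al., 2017), and the model may be too large to send to them. Hamer, Mohri, and Suresh (2020) address this by learning only the mixture weights of $q$ fixed predictors. In round $t$, their algorithm FEDBOOST transmits predictor $k$ with probability $\gamma_{k,t}$ and updates the weights $\alpha_t$ by mirror descent. Their main result (Theorem 2 there) asserts that, with step size $\eta=\sqrt{\sigma/(TG^2r_\alpha)}$, the averaged weights satisfy

$$
\mathbb E\big[\mathsf L(\alpha^A)-\mathsf L(\alpha_{\rm opt})\big]\le 2\sqrt{\frac{G^2\sigma r_\alpha}{T}}+\frac{\alpha_*M}{2T}\sum_{t=1}^T\sum_{k=1}^q\frac{\alpha_{k,t}^2}{\gamma_{k,t}}. \tag{1}
$$

The notation is recalled in Section 2. The last sum is random and is to be read in expectation.

The original proof separates the bias from the gradient, expands the gradient by the multivariate Taylor theorem, bounds the vector remainder in the dual norm, and pairs the result with $\alpha_t-\alpha_{\rm opt}$. Yet the conclusion needs only a one-sided bound in this one direction. Can that bound be obtained directly?

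We show that it can. A directional derivative of the loss becomes convex when a multiple of $\|x\|_2^2$ is added to it. Jensen's inequality then charges the sampling for the second moment of the sampled weights, which is exactly $\sum_k\alpha_{k,t}^2/\gamma_{k,t}$. This has three benefits:

- **Fewer steps.** There is no bias decomposition, Taylor remainder, or dual-norm estimate of the bias. Following standard practice, we also treat the update and the projection together, which removes the generalized Pythagorean inequality.
- **The published constant.** The original proof uses $\|\alpha_t-\alpha_{\rm opt}\|\le\alpha_*$, which can fail by a factor of two. Applying Jensen's inequality one coordinate at a time recovers the coefficient $\alpha_*$ for weighted sampling.
- **An optimal constant.** For independent sampling with arbitrary probabilities, the same argument gives $\sqrt2\,\alpha_*$, which cannot be improved.

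The whole proof is in Section 3. Section 4 explains where and why our statement departs from (1). In particular, $\sigma$ belongs in the denominator of the first term.

### 1.1. Related work

The closest work is Hamer et al. (2020, Appendix B). The algorithm, the assumptions and the form of the bound are theirs, and we know of no other proof of their theorem.

Mirror descent is due to Nemirovski & Yudin (1983). Short analyses appear in Beck & Teboulle (2003), Nemirovski et al. (2009) and Bansal & Gupta (2019). Our Lemma 2 is the classical one-step inequality, proved through the three-point property of Chen & Teboulle (1993); see also Tseng (2008). We claim no novelty for it. Hu et al. (2016) and Fort et al. (2026) analyze mirror descent with biased gradients. Their results take a bound on the bias as a hypothesis, so applying them to FEDBOOST leaves that estimate to be done.

Adding a quadratic before applying Jensen's inequality is an old device. It underlies Hölder's defect formula (see Steele, 2004, Chapter 6, and Liao & Berg, 2017, for refinements). The coordinatewise form of Jensen's inequality is folklore. Our contribution is to apply these to a directional derivative, in place of the bias estimate, and to derive the resulting constants.

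Khaled & Richtárik (2019) and Dorfman et al. (2023) study gradients evaluated at compressed models. Yuan & Ma (2020) use third-order smoothness to control gradients at perturbed iterates. Parfenov et al. (2026) study a different, non-convex ensemble problem in which the predictors themselves are trained.

## 2. Learning scenario

We first recall the algorithm and then list the assumptions.

Let $\Delta_q$ be the probability simplex in $\mathbb R^q$, with vertices $e_k$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and set

$$
\alpha_*=\max_{x\in\Delta_q}\|x\|,\qquad D=\max_{x,y\in\Delta_q}\|x-y\|\le 2\alpha_*.
$$

The Bregman divergence of a differentiable function $F$ is $\mathsf B_F(x\parallel y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$.

### 2.1. Federated ensembles

Client $j$ holds $m_j$ examples, and $\mathsf L_j(x)$ is its average loss for the ensemble $\sum_kx_kh_k$. FEDBOOST starts from $\alpha_1=\operatorname{argmin}_{\Delta_q}F$. In round $t=1,\dots,T$ it does the following.

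1. It draws indicators $\mathbf 1_{k,t}$ with means $\gamma_{k,t}\in(0,1]$, which may depend on the past, and sets $\tilde\alpha_{k,t}=\alpha_{k,t}\mathbf 1_{k,t}/\gamma_{k,t}$.
2. It independently draws a uniform set $S_t$ of $N$ clients and forms $g_t=\sum_{j\in S_t}\frac{m_j}{m(S_t)}\nabla\mathsf L_j(\tilde\alpha_t)$, where $m(S_t)=\sum_{j\in S_t}m_j$.
3. It defines $v_{t+1}$ by $\nabla F(v_{t+1})=\nabla F(\alpha_t)-\eta g_t$ and sets $\alpha_{t+1}=\operatorname{argmin}_{x\in\Delta_q}\mathsf B_F(x\parallel v_{t+1})$.

The output is $\alpha^A=\frac1T\sum_t\alpha_t$. As in the original proof, $\nabla \mathsf L_j(\tilde\alpha_t)$ is the full gradient of $\mathsf L_j$ at the point $\tilde\alpha_t$.

For a budget $1\le C\le q$, *uniform sampling* takes $\gamma_{k,t}=C/q$ and *weighted sampling* takes $\gamma_{k,t}=\min\{1,C\alpha_{k,t}\}$. Ratios with $\alpha_{k,t}=0$ are read as zero. We call the sampling *independent* if the indicators of each round are independent given the past.

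### 2.2. Losses and assumptions

The objective is $\mathsf L=\sum_j\pi_j\mathsf L_j$, where $\pi_j=\mathbb E[\mathbf 1_{j\in S_t}\,m_j/m(S_t)]$, and $\alpha_{\rm opt}$ minimizes it over $\Delta_q$. This is the standard federated loss, with $\pi_j\propto m_j$, when all clients participate or the $m_j$ are equal. The original proof tacitly identifies the two losses; see Section 4.

Write $\mathbb E_t$ for expectation given the rounds before $t$. By construction,

$$
\mathbb E_t[\tilde\alpha_t]=\alpha_t,\qquad \mathbb E_t[g_t]=\mathbb E_t[\nabla\mathsf L(\tilde\alpha_t)],\qquad \mathbb E_t\|\tilde\alpha_t\|_2^2=\sum_{k=1}^q\frac{\alpha_{k,t}^2}{\gamma_{k,t}}=:W_t. \tag{2}
$$

Let $\mathcal K$ be a convex set containing $\Delta_q$ and all possible values of the $\tilde\alpha_t$.

**Properties 1.** *The loss $\mathsf L$ is convex on $\Delta_q$ and three times differentiable near $\mathcal K$. Moreover:*

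1. *$F$ is $\sigma$-strongly convex: $\mathsf B_F(x\parallel y)\ge\frac\sigma2\|x-y\|^2$ for $x,y\in\Delta_q$.*
2. *$\mathsf B_F(x\parallel y)\le r_\alpha$ for $x,y\in\Delta_q$.*
3. *$|\nabla^3\mathsf L(x)[w,w,z]|\le M\|w\|_2^2\,\|z\|$ for $x\in\mathcal K$ and $w,z\in\mathbb R^q$.*
4. *$\|g_t\|_*\le G$ for all $t$.*

Hamer et al. impose the last two bounds on the loss of each example, and ours follow by averaging.

## 3. Convergence guarantee

We prove one inequality for the sampling and one for the update, and then chain them.

**Lemma 1.** *Let $X$ be a finitely supported random vector in $\mathcal K$ with mean $\alpha$, and let $d\in\mathbb R^q$. Then*

$$
\langle\nabla\mathsf L(\alpha),d\rangle\le\mathbb E\langle\nabla\mathsf L(X),d\rangle+\frac{M\rho}{2}\Big(\mathbb E\|X\|_2^2-\|\alpha\|_2^2\Big)
$$

*holds with $\rho=\|d\|$. If the coordinates of $X$ are independent, it also holds with $\rho=\alpha_*\|d\|_2$.*

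*Proof.* The claim is Jensen's inequality $\psi(\mathbb EX)\le\mathbb E\psi(X)$ for

$$
\psi(x)=\langle\nabla\mathsf L(x),d\rangle+\frac{M\rho}{2}\|x\|_2^2 .
$$

The second derivative of $\psi$ in direction $w$ is $\nabla^3\mathsf L(x)[w,w,d]+M\rho\|w\|_2^2$. For $\rho=\|d\|$ this is nonnegative by Property 1.3, so $\psi$ is convex.

If the coordinates are independent, the convex hull of the support of $X$ is a box, and we may apply Jensen's inequality to one coordinate at a time. Only the directions $w=e_k$ then matter. By Property 1.3, the symmetric matrix $\nabla^3\mathsf L(x)[\cdot,\cdot,e_k]$ has spectral norm at most $M\|e_k\|\le M\alpha_*$. Hence $|\nabla^3\mathsf L(x)[e_k,d,e_k]|\le M\alpha_*\|d\|_2$, and $\rho=\alpha_*\|d\|_2$ suffices. □

**Lemma 2.** *For every $u\in\Delta_q$,*

$$
\eta\langle g_t,\alpha_t-u\rangle\le\mathsf B_F(u\parallel\alpha_t)-\mathsf B_F(u\parallel\alpha_{t+1})+\frac{\eta^2G^2}{2\sigma}.
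$$

*Proof.* The function $\phi(x)=\mathsf B_F(x\parallel\alpha_t)+\eta\langle g_t,x-\alpha_t\rangle$ has the same gradient as $\mathsf B_F(x\parallel v_{t+1})$. So $\alpha_{t+1}$ minimizes it over $\Delta_q$, and $\langle\nabla\phi(\alpha_{t+1}),u-\alpha_{t+1}\rangle\ge0$. Since $\phi-F$ is affine,

$$
\mathsf B_F(u\parallel\alpha_{t+1})=\mathsf B_\phi(u\parallel\alpha_{t+1})\le\phi(u)-\phi(\alpha_{t+1}).
$$

Finally, with $z=\|\alpha_{t+1}-\alpha_t\|$, we have $\phi(\alpha_{t+1})\ge\frac\sigma2z^2-\eta Gz\ge-\frac{\eta^2G^2}{2\sigma}$. □

**Theorem 1.** *Under Properties 1, for every $\eta>0$,*

$$
\mathbb E\big[\mathsf L(\alpha^A)-\mathsf L(\alpha_{\rm opt})\big]\le\frac{r_\alpha}{\eta T}+\frac{\eta G^2}{2\sigma}+\frac{\kappa M}{2T}\sum_{t=1}^T\sum_{k=1}^q\mathbb E\bigg[\frac{\alpha_{k,t}^2}{\gamma_{k,t}}\bigg], \tag{3}
$$

*where one may take*

- *(a) $\kappa=D$ for any sampling;*
- *(b) $\kappa=\sqrt2\,\alpha_*$ for independent sampling;*
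- *(c) $\kappa=\alpha_*$ for independent weighted sampling.*

*For $\eta=\sqrt{2\sigma r_\alpha/(TG^2)}$, the first two terms add up to $\sqrt{2G^2r_\alpha/(\sigma T)}$.*

*Proof.* Put $u=\alpha_{\rm opt}$, $d_t=\alpha_t-u$, $s_t=\|\alpha_t\|_2^2$ and $V_t=W_t-s_t\in[0,W_t]$. Let $\rho_t=\|d_t\|$ in case (a), and $\rho_t=\alpha_*\|d_t\|_2$ otherwise. By convexity, Lemma 1 and (2),

$$
\mathsf L(\alpha_t)-\mathsf L(u)\le\langle\nabla\mathsf L(\alpha_t),d_t\rangle\le\mathbb E_t\langle g_t,d_t\rangle+\frac M2\rho_tV_t .
$$

Take expectations and average over $t$. The bounds of Lemma 2 telescope, and $\mathsf L(\alpha^A)\le\frac1T\sum_t\mathsf L(\alpha_t)$, so

$$
\mathbb E\big[\mathsf L(\alpha^A)-\mathsf L(u)\big]\le\frac{r_\alpha}{\eta T}+\frac{\eta G^2}{2\sigma}+\frac M{2T}\sum_{t=1}^T\mathbb E[\rho_tV_t]. \tag{4}
$$

This proves (a). Since $\langle\alpha_t,u\rangle\ge0$, we have $\|d_t\|_2^2\le1+s_t\le2$, which proves (b). Under weighted sampling, $V_t=\sum_k(\alpha_{k,t}/C-\alpha_{k,t}^2)_+\le1$. Therefore $\|d_t\|_2V_t\le(1+s_t)V_t\le V_t+s_t=W_t$, which proves (c). □

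We also recover the communication term in Corollary 1 of Hamer et al.

**Corollary 1.** *Under Properties 1, with independent weighted sampling and $\eta=\sqrt{2\sigma r_\alpha/(TG^2)}$,*

$$
\mathbb E\big[\mathsf L(\alpha^A)-\mathsf L(\alpha_{\rm opt})\big]\le\sqrt{\frac{2G^2r_\alpha}{\sigma T}}+\frac{\alpha_*M}{2C}.
$$

*Proof.* We have $CV_t=\sum_k(\alpha_{k,t}-C\alpha_{k,t}^2)_+\le1-s_t$. Thus $\|d_t\|_2V_t\le(1+s_t)(1-s_t)/C\le1/C$, and (4) applies. □

## 4. Comparison with the published bound

The original proof uses $\alpha_*$ only as a bound on $\|\alpha_t-\alpha_{\rm opt}\|$, that is, in the role of $D$. With this reading, Theorem 1(a) is the guarantee that proof reaches before it substitutes a step size. Our statement differs from the printed one in three ways, and in each the printed version fails.

**The optimization term.** Take one client, $q=2$, the Euclidean norm, $\mathsf L(x)=x_1$ and $F(x)=\frac c2\|x\|_2^2$. Then $\sigma=r_\alpha=c$, $G=1$ and $M=0$. The first iterate is $(\frac12,\frac12)$, so the excess loss is at least $1/(2T)$ for any step size. The right side of (1) is $2c/\sqrt T$, which is smaller when $c$ is small.

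Rescaling $F$ and $\eta$ together does not change the algorithm, so one may normalize $\sigma=1$. Our tuned term is then smaller than the first term of (1). With the published step size, the first two terms of (3) add up to

$$
\frac{r_\alpha+1/(2r_\alpha)}{\sigma}\sqrt{\frac{G^2\sigma r_\alpha}{T}}.
$$

So Theorem 1(c) gives (1) verbatim whenever $r_\alpha+1/(2r_\alpha)\le2\sigma$. This includes the Euclidean case $F=\frac12\|\cdot\|_2^2$, where $\sigma=r_\alpha=1$.

**The client weights.** Take $q=2$, $N=1$, and two clients with $m_1=1$, $m_2=3$, $\mathsf L_1(x)=2x_1$ and $\mathsf L_2(x)=-x_1$. Then $\mathsf L(x)=x_1/2$ and $M=0$, so by Theorem 1 the first coordinate of $\alpha^A$ tends to zero in mean. The loss weighted by sample sizes is $-x_1/4$, and its excess tends to $1/4$. The objective must therefore match the client sampling, as in Section 2.2.

**The communication term.** Use either the published step size or ours. Call $\mu$ *admissible* for an independent sampling rule if

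$$
\limsup_{T\to\infty}\Big(\mathbb E\big[\mathsf L(\alpha^A)-\mathsf L(\alpha_{\rm opt})\big]-\frac{\mu\,\alpha_*M}{2T}\sum_{t=1}^T\mathbb E[W_t]\Big)\le0
$$

whenever Properties 1 hold and $\mathsf L$ is convex on all of $\mathcal K$. Inequality (1) would make $\mu=1$ admissible for every rule.

**Proposition 1.** *If $\mu$ is admissible for all fixed sampling probabilities, then $\mu\ge\sqrt2$. If $\mu$ is admissible for uniform sampling, then $\mu\ge21/20$.*

Thus the constant in (b) is optimal, and (c) does not extend to uniform sampling. The examples are constructed in Appendix A and play no part in the proof of Theorem 1.

## 5. Conclusion

The FEDBOOST guarantee follows from the classical mirror descent step and Jensen's inequality for a directional derivative plus a quadratic. This argument proves the corrected theorem in full generality. Under independent sampling, it gives the published communication term for the weighted rule and the optimal constant for arbitrary probabilities. For uniform sampling, the best admissible constant lies between $21/20$ and $\sqrt2$, and we have not determined it.

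## A. Lower bounds on the constant (Proposition 1)

Number the coordinates $0,\dots,q-1$. We use one client and point-mass predictors, so that the ensemble is its own weight vector and any convex function can serve as the loss. We use the $\ell_1$ norm, so $\alpha_*=1$. For a constant third derivative $A$, Property 1.3 then says that every slice $A[e_k,\cdot,\cdot]$ has spectral norm at most $M$.

### A.1. Keeping the iterates near a suboptimal point

**Lemma 3.** *Let $A$ be a symmetric 3-tensor whose slices have spectral norm at most $M$. Let $a,u\in\Delta_q$ and $d=u-a$ satisfy $a_0=0<u_0$ and $A[e_k,d,d]\ge0$ for all $k$. Put $P(x)=\frac16A[x,x,x]+\frac12\|x\|_2^2$. If $\mu$ is admissible for the fixed probabilities $\gamma_k$, then*

$$
\beta:=\frac12\sum_ka_k^2\Big(\frac1{\gamma_k}-1\Big)A[e_k,e_k,d]\;\le\;\frac{\mu M}2\sum_k\frac{a_k^2}{\gamma_k}+u_0+\mathsf B_P(u\parallel a). \tag{5}
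$$

*Proof.* Take $\mathcal K=\prod_k[0,1/\gamma_k]$ and $F(x)=\frac12\|x-a\|_2^2$, with $\sigma=1/q$ and $r_\alpha=1$. FEDBOOST is then projected gradient descent started at $a$. Let $\Pi$ be the orthogonal projection onto $d^\perp$, and set

$$
\mathsf L(x)=P(x)+\frac K2\|\Pi(x-a)\|_2^2+\langle b,x\rangle .
$$

On $\mathcal K$, the Hessian of $P$ has spectral norm at most some $H$ and satisfies $\nabla^2P[d,d]\ge\|d\|_2^2$. For $w=s\,d/\|d\|_2+y$ with $y\perp d$, this gives

$$
\nabla^2\mathsf L[w,w]\ge s^2-2H|s|\,\|y\|_2+(K-H)\|y\|_2^2 .
$$

So $\mathsf L$ is convex on $\mathcal K$ once $K\ge H+H^2$.

The conditional mean of $g_t$ at $\alpha_t=x$ is

$$
\bar g(x)=\nabla\mathsf L(x)+\frac12\sum_kx_k^2\Big(\frac1{\gamma_k}-1\Big)A[e_k,e_k,\cdot].
$$

Choose $b$ so that $\bar g(a)=e_0$. Then $\langle\nabla\mathsf L(a),d\rangle=u_0-\beta$, and since $\Pi d=0$,

$$
\mathsf L(a)-\mathsf L(u)=\beta-u_0-\mathsf B_P(u\parallel a). \tag{6}
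$$

For $x\in\Delta_q$, write $z=x-a$, so that $z_0\ge0$. The map $x\mapsto\bar g(x)-K\Pi z$ is Lipschitz on $\Delta_q$ with a constant independent of $K$. The linear map $z\mapsto(z_0,\Pi z)$ is injective because $d_0\ne0$. Hence, for some $H'\ge1$ independent of $K$,

$$
\langle\bar g(x),z\rangle\ge z_0+K\|\Pi z\|_2^2-H'\big(z_0^2+\|\Pi z\|_2^2\big).
$$

Fix $K\ge\max\{H',H+H^2\}$. The right side is then nonnegative whenever $\|z\|_2\le\epsilon:=1/H'$.

Let $G_0=\max_{\mathcal K}\|\nabla\mathsf L\|_2$ and $Z_t=\min\{\|\alpha_t-a\|_2^2,\epsilon^2\}$. We claim that $\mathbb E_t[Z_{t+1}]\le Z_t+\eta^2G_0^2$. This is trivial if $Z_t=\epsilon^2$. Otherwise it follows by expanding $\|\alpha_t-a-\eta g_t\|_2^2$, since projection does not increase the distance to $a$. As $Z_1=0$ and $\|\alpha_t-a\|_2^2\le2Z_t/\epsilon^2$, we get

$$
\mathbb E\|\alpha_t-a\|_2^2\le 2T\eta^2G_0^2/\epsilon^2\qquad(t\le T).
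$$

Every $G\ge G_0$ satisfies Property 1.4, and both step sizes have $T\eta^2\le2/G^2$. So as $G\to\infty$, uniformly in $T$,

$$
\mathbb E[\mathsf L(\alpha^A)]\to\mathsf L(a),\qquad \frac1T\sum_t\mathbb E[W_t]\to\sum_k\frac{a_k^2}{\gamma_k}.
$$

Admissibility, $\mathsf L(\alpha_{\rm opt})\le\mathsf L(u)$ and (6) now give (5). □

In both examples below, tensor entries are listed up to permutation of the indices, and unlisted entries are zero.

### A.2. Arbitrary probabilities

Let $q=3$ and $0<\theta<1$. Take $a=(0,1-\theta,\theta)$, $u=(1-\theta,0,\theta)$ and probabilities $(1,1,\gamma)$. Set $A_{022}=1$ and $A_{122}=-1$.

The slices have norms $1,1,\sqrt2$, so $M=\sqrt2$. Also $A[e_k,d,d]=0$ for all $k$, and $A[e_2,e_2,d]=2(1-\theta)$. Multiplying (5) by $\gamma$ and letting $\gamma\to0$ gives $\mu\ge\sqrt2(1-\theta)$. Letting $\theta\to0$ proves the first claim.

### A.3. Uniform sampling

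Let $q\ge6$ and $C=1$, so that $\gamma_k=1/q$. Take $a=\frac15(e_1+\dots+e_5)$ and $u=e_0$. For distinct $j,k\in\{1,\dots,5\}$, set

$$
A_{000}=4,\quad A_{00k}=2,\quad A_{0kk}=7,\quad A_{0jk}=-1,\quad A_{kkk}=-3,\quad A_{jkk}=-1.
$$

Then $A[e_0,d,d]=\frac35$. For $1\le k\le5$, we have $A[e_k,d,d]=\frac15$ and $A[e_k,e_k,d]=\frac{42}5$. The slices with $k>5$ vanish.

We check that $M=8$ is valid. Slice $0$ acts as $8$ on zero-sum vectors supported on $\{1,\dots,5\}$, and as $Q_0$ below in the orthonormal pair $e_0,\sqrt5\,a$. Slice $1$ acts as $-1$ on zero-sum vectors supported on $\{2,\dots,5\}$, and as $Q_1$ in the orthonormal triple $e_0,e_1,\frac12(e_2+\dots+e_5)$:

$$
Q_0=\begin{pmatrix}4&2\sqrt5\\2\sqrt5&3\end{pmatrix},\qquad Q_1=\begin{pmatrix}2&7&-2\\7&-3&-2\\-2&-2&-1\end{pmatrix}.
$$

The eigenvalues of $Q_0$ are $8$ and $-1$. The leading principal minors of $8I-Q_1$ are $6,17,29$, and those of $8I+Q_1$ are $10,1,3$, so $Q_1$ has norm less than $8$. Slices $2,\dots,5$ are obtained from slice $1$ by permuting coordinates.

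Inequality (5) now reads

$$
\frac{21}{25}(q-1)\le\frac45\,\mu q+1+\mathsf B_P(u\parallel a),
$$

where the last term does not depend on $q$. Letting $q\to\infty$ gives $\mu\ge21/20$. □
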